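\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\def\nn{{\mathbb N}}
\def\ff{{\mathbb F}}
\def\fqw{\left(\ff_q^M\right)^\infty}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cU{{\mathcal U}}

\begin{document}

\title{\bf Exact Envelopes and Hausdorff Dimensions for the Linear Complexity of Multisequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the multisequences $a\in\fqw$ with $\liminf L_a(n)/n=I$ and $\limsup L_a(n)/n=S$ form a set of Hausdorff dimension
$$\frac1M\min\{(K+1)I,\ 2K-(K+1)S\}$$
and packing dimension $K/M$, for every pair $(I,S)$ that occurs. Here $K\le M$ is the largest number of independent series compatible with $(I,S)$. This closes the gap between the bounds of Vielhaber and Canales. For $M$ independent series, we also determine which pairs of lower and upper envelopes the linear complexity can meet without any error term. For envelopes satisfying a regularity condition, which covers constant, logarithmic and linear growth, we prove a zero--infinity law for the Hausdorff measure of the corresponding set in every gauge.

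{\bf Keywords:} Linear complexity, multisequence, Hausdorff measure, exact approximation, transference.
\end{abstract}

\section{Introduction}

Let
$$G_m=\sum_{t=1}^\infty a_{m,t}x^{-t},\qquad 1\le m\le M,$$
be the generating series of a multisequence $a=(a_1,a_2,\dots)\in\fqw$. Its linear complexity $L_a(n)$ is the least degree of a common denominator $v$ with $G_m=u_m/v+o(x^{-n})$ for all $m$. Equivalently, it is the least order of a linear recurrence over $\ff_q$ satisfied by the vectors $a_1,\dots,a_n$. We write $\cA(I,S)$ for the set of all $a$ with $\liminf L_a(n)/n=I$ and $\limsup L_a(n)/n=S$.

Put $\Delta_0=\{(0,0)\}$ and, for $K\ge1$,
$$\Delta_K=\left\{(I,S):\ \frac K{K+1}\le S\le1,\quad K(1-S)\le I\le1-\frac SK\right\}.$$
Answering a question of Dai, Imamura and Yang \cite{DIY}, Vielhaber and Canales \cite{VC} proved that the pairs which occur are those of $\Delta_0\cup\dots\cup\Delta_M$, and that all but $(0,0)$ occur $2^{\aleph_0}$ times. With $K\le M$ maximal such that $(I,S)\in\Delta_K$, they bounded the Hausdorff dimension by
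$$\frac KM\cdot\frac{1-S}{(M+1)(1-I)^2}\le D_H(\cA(I,S))\le\frac KM.$$
We find this dimension, and we replace the slopes $I$ and $S$ by envelopes that have to be met exactly.

In Section 2 we encode the linear complexity profile by a sequence of digits from a finite alphabet, and prove that these digits are independent and identically distributed.

Section 3 bounds the downward and upward deviations of the profile in terms of each other and estimates their probabilities.

In Section 4 we assume $1,G_1,\dots,G_M$ to be linearly independent over $\ff_q(x)$. We give a necessary and sufficient condition on two envelopes for some profile to stay eventually between them and to touch both infinitely often (Theorem~\ref{exist}).

Section 5 shows that, for regular envelopes, the Hausdorff measure of this set of multisequences in any gauge is zero or infinite, and decides the alternative by two series (Theorem~\ref{law}). We deduce
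$$D_H(\cA(I,S))=\frac1M\min\{(K+1)I,\ 2K-(K+1)S\},$$
and for $I<S$ the measure in this dimension is infinite (Theorem~\ref{dim}). In the example $M=3$, $I=0.6$, $S=0.85$ of \cite{VC}, the bounds above are $15/64$ and $1$, and the dimension is $4/5$.

The inequalities defining $\Delta_M$ are Khintchine's transference inequalities for the simultaneous exponent $1/I-1$ and the dual exponent $S/(1-S)$. Over the reals, Jarn\'\i k showed that they are sharp (see \cite{La}). For $K=M$, each of the two terms in our minimum is a Jarn\'\i k--Besicovitch dimension known from Kristensen \cite{Kr}, so the new part of the formula is the lower bound. The dimension of sets with \emph{one} exactly prescribed order of approximation was found for power series by Zhang \cite{Zh} and Pandey \cite{Pa}, and over the reals in \cite{Bu,BS,HLW}. Hausdorff measures for one real number are treated in \cite{TTWW}. Our envelopes prescribe the simultaneous and the dual order at once. They may also be bounded, as for the $r$--perfect multisequences of \cite{VCp}.

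Two general theories are related. The variational principle of Das, Fishman, Simmons and Urba\'nski \cite{DFSU} gives dimensions of sets of real vectors whose successive minima are prescribed up to bounded error. Roy and Waldschmidt \cite{RW} describe the possible successive minima over function fields exactly. Neither gives Hausdorff measures. Closest to Section 2 are the Battery--Discharge--Model \cite{VCt} and a recent renewal law of Kwon \cite{Kw}, which is the independence statement for one function of our digits.

\section{Diophantine Approximation of Multisequences by Independent Digits}

Throughout, $N:=M+1$ and $\mu$ is the uniform measure on $\fqw$. A {\it cylinder of length $n$} consists of all $a$ with given $a_1,\dots,a_n$.

\begin{definition}{\it Height, Full Multisequences}\\
The {\it height} of $a$ at time $n\ge0$ is $h(n):=n-L_a(n)$. If $h(n)=j$, we say that {\it level} $j$ is visited at time $n$. Let $c_n(j)$ be the number of visits to $j$ at the times $0,\dots,n$, and put $c_n(-1):=N$. Level $j$ is {\it complete} at time $n$ if $c_n(j)=N$. We call $a$ {\it full} if $1,G_1,\dots,G_M$ are linearly independent over $\ff_q(x)$.
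\end{definition}

The following is the Battery--Discharge--Model in terms of the height. We include a proof by ranks of Hankel matrices; a similar argument appears in \cite{Kw}.

\begin{proposition}\label{chain}
$(i)$ We have $h(n+1)\le h(n)+1$, and for $0\le j\le h(n)+1$,
$$\mu\big(h(n+1)\ge j\mid a_1,\dots,a_n\big)=q^{c_n(j-1)-N}.$$

$(ii)$ We have $c_n(j)\le c_n(j-1)$ for all $j\ge 0$. A multisequence is full if and only if it visits every level exactly $N$ times.
\end{proposition}

\begin{proof}
$(i)$ Call $(a_{m-j+1},\dots,a_m)\in\ff_q^{Mj}$ the window of length $j$ ending at $m$. For $m\ge j$, the inequality $h(m)\ge j$ says that $a_1,\dots,a_m$ satisfy a recurrence of order $m-j$, that is, this window is a linear combination of the earlier ones. Since $h(m)\le m$, the windows of length $j$ ending at times $\le n$ span a space $V$ of dimension
$$r_j(n)=\sum_{0\le i<j}c_n(i)-j\qquad(n\ge j-1).$$
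Let $1\le j\le n+1$. Deleting the last entry maps $V$ onto the span of the windows of length $j-1$ ending before $n$. It maps the new window to the window of length $j-1$ ending at $n$. So $h(n+1)\ge j$ requires $h(n)\ge j-1$. In that case the image of $V$ has dimension $r_{j-1}(n)$, and the suitable vectors $a_{n+1}$ form an affine space of dimension $r_j(n)-r_{j-1}(n)=c_n(j-1)-1$.

$(ii)$ A step to a level $j\le h(n)$ has probability $q^{c_n(j-1)-N}-q^{c_n(j)-N}$, so it needs $c_n(j)<c_n(j-1)$. A step to $j=h(n)+1$ directly follows a visit to $j-1$. The inequality follows by induction. A linear form vanishing on all windows of length $j$ is the same as a relation $\sum Q_mG_m\in\ff_q[x]$ with $\deg Q_m<j$. Hence $a$ is full if and only if $\lim_n r_j(n)=Mj$ for all $j$, which means $N$ visits to each level.
\end{proof}

\begin{definition}{\it Digits and Cuts}\\
For full $a$, let $(j,s)$ denote the $s$--th visit to level $j$, $1\le s\le N$. For $j\ge1$, let $\pi_j(s)$ be the number of visits to level $j-1$ before $(j,s)$. The {\it digit} $\pi_j$ is a nondecreasing map of $\{1,\dots,N\}$ to itself with $\pi_j(s)\ge s$. The constant digit $N$ is called the {\it cut}.
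\end{definition}

Regard $(j-1,\pi_j(s))$ as the parent of $(j,s)$. This gives a forest with $N$ vertices on each level. Since $h$ rises by at most one in a step, the ancestor of $(j,s)$ on a level $i<j$ is the last earlier visit to $i$. Thus time runs through the forest in depth--first order: $(j,s)$ precedes $(i,k)$ exactly when that ancestor has index less than $k$.

In particular, $\pi_j$ is a cut exactly when the levels below $j$ occupy the times $0,\dots,Nj-1$. Such a cut and all earlier digits can be read off from $a_1,\dots,a_{Nj}$, and we regard events of this kind as unions of cylinders of length $Nj$. For $M=1$, the cuts lie at the degrees of the denominators of the convergents.

\begin{theorem}\label{iid}
Almost every $a$ is full, and the digits $\pi_1,\pi_2,\dots$ are independent with the common law
$$w_N(\pi)=\prod_{s=1}^Nq^{\pi(s)-N}\prod_{\substack{s<N\\ \pi(s+1)=\pi(s)}}\left(1-q^{s-\pi(s)}\right)>0.$$
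In particular, the cut has probability $\kappa:=\prod_{k=1}^M(1-q^{-k})$.
\end{theorem}

\begin{proof}
We first check that $w_N$ has total mass one. Consider a walk on the points $(k,s)$, $0\le s\le k\le N$, which begins with the step $(0,0)\to(1,0)$ and stops at $(N,N)$. At $(k,s)$, give the horizontal step the weight $1-q^{k-N}$. Give the vertical step the weight $q^{k-N}$ if the previous step was horizontal, and $q^{k-N}-q^{s-N}$ otherwise. The two weights add up to $1$ in the first case. In the second case we divide them by their sum $1-q^{s-N}$. Along any path, both the horizontal weights and the divisors have the product $\kappa$. So the path whose $s$--th vertical step has abscissa $\pi(s)$ for all $s$ has probability $w_N(\pi)$.

By Proposition~\ref{chain}, for $j\ge1$ the step of $h$ to $(j,s)$ has probability $q^{\pi_j(s)-N}$ if this vertex is a first child, and $q^{\pi_j(s)-N}-q^{s-1-N}$ otherwise. The steps to the roots $(0,2),\dots,(0,N)$ contribute $\kappa$ together. Grouping the steps by levels, the path $h(0),\dots,h(Nk-1)$ with digits $\pi_1,\dots,\pi_{k-1}$ and a cut at $k$ has measure $\kappa\prod_{j<k}w_N(\pi_j)$.

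Now build a forest from independent digits with law $w_N$. It gives these paths the same probabilities. Almost surely it has infinitely many cuts, so its height path up to a given time $n$ extends to one of the paths above, stopped at the first cut $k$ with $Nk>n$. Hence each path up to time $n$ has at most the probability that $\mu$ gives it. Both laws have total mass one, so they coincide.
\end{proof}

Note that $\kappa\ge(1-1/q)^M\ge q^{-M}$, and that $\kappa>q^{-M}$ for $M\ge2$. We shall use two consequences of the theorem.

\medskip\noindent{\bf Fact A}\ \ {\it Let $U$ be a cylinder of length $n$ with {\rm top} $t:=\max_{m\le n}h(m)$. Then $\pi_{t+2},\pi_{t+3},\dots$ are jointly independent of $U$. If $n=Ni$ and $\pi_i$ is a cut on $U$, the same holds for $\pi_{i+1},\pi_{i+2},\dots$}

\medskip
Indeed, by Proposition~\ref{chain} the future heights depend on $U$ only through $h(0),\dots,h(n)$. Whether this path occurs is decided by $\pi_1,\dots,\pi_{t+1}$, respectively by $\pi_1,\dots,\pi_i$.

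\medskip\noindent{\bf Fact B}\ \ {\it For $1\le k\le M$, the event $\pi(k)=k$ has probability $q^{-k(N-k)}$. Given this event, the restrictions of $\pi$ to $\{1,\dots,k\}$ and $\{k+1,\dots,N\}$ have the laws $w_k$ and $w_{N-k}$, after renumbering.}

\medskip
This holds because $w_N(\pi)=q^{-k(N-k)}w_k(\pi')w_{N-k}(\pi'')$ for the two restrictions $\pi',\pi''$.

\section{Exact Envelopes I:\\ Bounds for the Deviations}

\begin{definition}{\it Deviations}\\
For full $a$, let $X_j$ be the number of vertices below level $j$ that come after $(j,1)$. Let $Y_j$ be the number of vertices above level $j$ that come before $(j,N)$.
\end{definition}

Level $j$ is visited first at time $Nj-X_j$ and last at time $Nj+M+Y_j$. So the smallest and the largest value of $L_a$ on the diagonal $n-L_a(n)=j$ are
$$Mj-X_j\qquad\mbox{and}\qquad M(j+1)+Y_j.$$
Both times increase strictly with $j$, and $L_a$ is unbounded. Therefore
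\begin{equation}\label{lip}
X_{j+1}\le X_j+M,\qquad Y_j\le Y_{j+1}+M,\qquad 0\le Mj-X_j\to\infty.
\end{equation}
With $\xi:=\limsup X_j/j\in[0,M]$ and $\eta:=\limsup Y_j/j\in[0,\infty]$, we also obtain
\begin{equation}\label{IS}
1-I=\frac1{N-\xi},\qquad 1-S=\frac1{N+\eta}.
\end{equation}

\begin{lemma}\label{transfer}
Let $a$ be full and $t\ge1$. If $X_j>M(t-1)$, then $Y_{j-t}\ge t$. If $Y_j>M(t-1)$, then $X_{j+t}\ge t$.
\end{lemma}

\begin{proof}
Call levels $i<k$ {\it linked} if $(k,1)$ precedes $(i,N)$. In that case level $i$ contributes between $1$ and $M$ to $X_k$, and level $k$ contributes between $1$ and $M$ to $Y_i$. Otherwise both contributions vanish. If $i$ and $k$ are linked, so are any two levels in $[i,k]$. Now $X_j>M(t-1)$ forces $j-t$ to be linked with $j$, hence with each of $j-t+1,\dots,j$. The second claim is symmetric.
\end{proof}

Taking $t=\lceil X_j/M\rceil$ and $t=\lceil Y_j/M\rceil$ gives
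\begin{equation}\label{tri}
\eta\ge\frac\xi{M-\xi},\qquad \xi\ge\frac\eta{M+\eta},
\end{equation}
with the limiting values for $\xi=M$ and $\eta=\infty$. By (\ref{IS}), this is the condition $(I,S)\in\Delta_M$ of \cite{VC}.

The decay rate in the next lemma is the one found in \cite{VCt} for the limiting distribution of the linear complexity deviation.

\begin{lemma}\label{tail}
For all integers $y$, we have $\mu(X_j\ge y)\le2q^{-y}$ and $\mu(Y_j\ge y)\le2q^{-y}$. If $U$ is a cylinder of length $n\ge Nj$ on which $\pi_j$ is a cut, then $\mu(Y_j\ge y\mid U)\le2q^{n-Nj-y}$.
\end{lemma}

\begin{proof}
If $X_j=y$, then $L_a(Nj-y)=Mj-y$. Counting recurrences and initial values, this holds for at most $q^{N(Mj-y)}$ of the $q^{M(Nj-y)}$ prefixes. Hence $\mu(X_j=y)\le q^{-y}$.

Suppose that the levels below $j$ are complete and that level $j$ has had $k$ visits, $1\le k\le M$. Then each step returns to $j$ with probability $1-q^{k-N}$. The time still needed to complete level $j$ is thus stochastically at most $M+R_1+\dots+R_M$, where the $R_k$ are independent and $\Pr(R_k\ge z)=q^{-kz}$ for $z\in\nn_0$. Conditioning on $R_2,\dots,R_M$,
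$$\Pr\Big(\sum_kR_k\ge z\Big)\le q^{-z}\prod_{k=2}^M{\mathbb E}\,q^{R_k}=q^{-z}\,\frac{1-q^{-M}}{1-q^{-1}}\le2q^{-z}.$$
With $z=Nj+y-n$ this is the conditional bound. With $j=n=0$ it bounds $Y_0$, and all $Y_j$ have the same law by Theorem~\ref{iid}.
\end{proof}

\section{Exact Envelopes II:\\ Existence of Multisequences\\ Touching Both Envelopes}

\begin{definition}{\it Envelopes}\\
A pair of {\it envelopes} consists of two sequences $\alpha,\beta$ in $\nn_0$ with the properties (\ref{lip}), that is
$$\alpha_{j+1}\le\alpha_j+M,\qquad\beta_j\le\beta_{j+1}+M,\qquad0\le Mj-\alpha_j\to\infty.$$
Let $\cE(\alpha,\beta)$ be the set of full $a$ such that $X_j\le\alpha_j$ and $Y_j\le\beta_j$ for all large $j$, and each of the two is an equality infinitely often. Put $\ell_j^-:=\lceil\alpha_j/M\rceil$, $\ell_j^+:=\lceil\beta_j/M\rceil$, and
\begin{align*}
J^-&:=\{j\ge1:\ \alpha_j<\alpha_{j-1}+M,\ \mbox{ and }\ \beta_{j-t}\ge t\mbox{ for }0\le t\le\ell_j^-\},\\
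J^+&:=\{j\ge1:\ \alpha_{j+t}\ge t\mbox{ for }0\le t\le\ell_j^+\}.
\end{align*}
The pair is {\it regular} if
\begin{equation}\label{reg}
\sup_{j\in J^-}\sum_{t=0}^{\ell_j^-}q^{t-\beta_{j-t}}<\infty\qquad\mbox{and}\qquad\sup_{j\in J^+}\sum_{t=0}^{\ell_j^+}q^{t-\alpha_{j+t}}<\infty.
\end{equation}
\end{definition}

The first condition in (\ref{reg}) holds whenever $\beta$ is nondecreasing, since then $\beta_{j-t}\ge\ell_j^-$. The second holds if $\alpha_{j+t}-\alpha_j\le\theta t+O(1)$ for some $\theta<1$, since then $\alpha_{j+t}-t\ge(1-\theta)(\ell_j^+-t)-O(1)$. It also holds if $\alpha_j\ge j$ and $\beta_j=O(q^j)$. This covers constant, logarithmic and linear envelopes.

The constants in $\ll$ and $\asymp$ depend only on $q$ and $M$ and, where regularity is assumed, on the suprema in (\ref{reg}). Any further dependence will be stated.

\begin{definition}{\it Survival Probabilities}\\
Let $C[i,k]$ be the event that $X_j\le\alpha_j$ and $Y_j\le\beta_j$ for $i\le j\le k$, when only vertices on the levels $i,\dots,k$ are counted. It depends only on $\pi_{i+1},\dots,\pi_k$, and it is certain for $k\le i$. Put $p(i,k):=\mu(C[i,k])$ and $p_k:=p(0,k)$.
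\end{definition}

\begin{lemma}\label{surv}
For arbitrary $\alpha_j,\beta_j\in\nn_0\cup\{\infty\}$ the following hold.

$(i)$ $\kappa p_k\le p_{k+1}\le p_k$, and $p(i,k)\asymp p_k/p_i$ for $i\le k+1$.

$(ii)$ $\sum_{i\le k}p_iq^{Ni}\le2p_kq^{Nk}$.

$(iii)$ If $\sum_{j=i}^k(q^{-\alpha_j}+q^{-\beta_j})\le B$, then $p(i,k)\ge(\kappa/2)^{4B+1}$.
\end{lemma}

\begin{proof}
For $i\le j<k$, the event $C[i,k]$ implies the independent events $C[i,j]$ and $C[j+1,k]$. It follows from them if $\pi_{j+1}$ is a cut. Thus
\begin{equation}\label{mult}
\kappa\,p(i,j)\,p(j+1,k)\le p(i,k)\le p(i,j)\,p(j+1,k).
\end{equation}
This gives $(i)$, and $(ii)$ follows from $\kappa q^N\ge2$.

For $(iii)$, split $[i,k]$ greedily into at most $4B+1$ intervals, each of which is a single level or carries a part $\le1/2$ of the sum. By Lemma~\ref{tail}, each has survival probability at least $1/2$. Now apply (\ref{mult}).
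\end{proof}

We next construct stretches of digits that touch one envelope. They take the place of the hexagons of \cite{VC}. A hexagon reaches both bounds at once, whereas we reach them at separate times.

\begin{definition}{\it Blocks}\\
Fix a sign, let $j\in J^\pm$, and write $\ell=\ell_j^\pm$. Define the first level $s_j$, the last level $e_j$, and the numbers $b_j$ and $r\in\{1,\dots,M\}$ by
$$\begin{array}{c|cccc}
&s_j&e_j&b_j&r\\ \hline
-&j-\ell&j&q^{-\alpha_j}&\alpha_j-M(\ell-1)\\
+&j&j+\ell&q^{-\beta_j}&\beta_j-M(\ell-1)
\end{array}$$
For $s_j\ge1$, the {\it block} $B_j$ is the event that $\pi_{s_j}$ and $\pi_{e_j+1}$ are cuts, that $C[s_j,e_j]$ holds, and, if $\ell\ge1$, that
\begin{itemize}
\item[$(-)$] $\pi_{s_j+1}=(N-r,N,\dots,N)$, and $\pi_i(1)=1$ for $s_j+1<i\le e_j$;
\item[$(+)$] $\pi_{e_j}=(M,\dots,M,N,\dots,N)$ with $r$ entries $M$, and $\pi_i(M)=M$ for $s_j<i<e_j$.
\end{itemize}
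\end{definition}

For a fixed sign, $s_j$ is nondecreasing and tends to infinity. At most $M$ indices share a value of $s_j$, because $Mj-\alpha_j$ increases strictly along $J^-$. A block has no interior cut. So for $j'<j$, the blocks $B_{j'}$ and $B_j$ can occur together only if $e_{j'}<s_j$.

\begin{lemma}\label{block}
$(i)$ $B_j$ has positive measure. On it, $X_j=\alpha_j$ for the sign $-$, and $Y_j=\beta_j$ for the sign $+$.

$(ii)$ If the envelopes are regular, then $\mu(B_j)\asymp b_j$.

$(iii)$ $p_{s_j}\asymp p_{e_j}$.

$(iv)$ If a cylinder $U$ of length $n\ge Ns_j$ meets $B_j$, then
$$\mu(B_j\mid U)\ll\begin{cases}q^{-M(Nj-\alpha_j-n)}&\mbox{for the sign }-,\\ q^{-(Nj+\beta_j-n)}&\mbox{for the sign }+.\end{cases}$$
\end{lemma}

\begin{proof}
The case $\ell=0$ is immediate. Let $\ell\ge1$, $s=s_j$ and $e=e_j$.

$(i),(ii)$ By Fact B, the conditions other than $C[s,e]$ have probability $\asymp q^{-M\ell}\asymp b_j$. Assume that they hold.

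For the sign $-$, the vertices with indices $2,\dots,N$ on the levels $s+1,\dots,e$ form a forest with independent digits of law $w_M$. Let $Y'$ refer to this reduced forest. Then $X_s=0$, $Y_s=\ell$, and
$$X_i=\alpha_j-M(j-i)\le\alpha_i,\qquad Y_i=(j-i)+Y_i'\qquad(s<i\le e).$$
As $j\in J^-$, we have $\ell\le\beta_s$, and $C[s,e]$ amounts to $Y_i'\le\beta_i-(j-i)$ for $s<i\le e$. These bounds are nonnegative.

For the sign $+$, the reduced forest has the indices $1,\dots,M$ on the levels $s,\dots,e-1$. Then $Y_e=0$, $X_e=\ell\le\alpha_e$, and
$$Y_i=\beta_j-M(i-j)\le\beta_i,\qquad X_i=(i-j)+X_i'\qquad(s\le i<e).$$
Now $C[s,e]$ amounts to $X_i'\le\alpha_i-(i-j)$, again with nonnegative bounds.

In both cases the bounds hold if all reduced digits are cuts, which proves $(i)$. Under (\ref{reg}) they hold with probability $\gg1$, by Lemma~\ref{surv}$(iii)$ for $M-1$ series. For $M=1$ they always hold.

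$(iii)$ For the sign $-$ and $0\le t\le\ell$, we have $\beta_{j-t}\ge t$ and $\alpha_{j-t}\ge M(\ell-1-t)$. So $\sum_{i=s}^e(q^{-\alpha_i}+q^{-\beta_i})\ll1$, and Lemma~\ref{surv} applies. The sign $+$ is symmetric.

$(iv)$ For the sign $+$, use Lemma~\ref{tail}. For the sign $-$, the block prescribes the heights from time $Ns$ to time $Nj-\alpha_j$. All but at most $M$ of these steps go up from a level that has been visited once, and each such step has probability $q^{-M}$. For $n>Nj-\alpha_j$ the bound is trivial.
\end{proof}

\begin{theorem}\label{exist}
For any pair of envelopes, regular or not, $\cE(\alpha,\beta)$ is nonempty if and only if $J^-$ and $J^+$ are both infinite. In that case it has $2^{\aleph_0}$ elements.
\end{theorem}

\begin{proof}
Let $a\in\cE(\alpha,\beta)$. By Lemma~\ref{transfer}, every large $j$ with $Y_j=\beta_j$ lies in $J^+$. Now let $j$ be large with $X_j=\alpha_j$, so that $j-\ell_j^-$ is large too. If $\alpha_j=\alpha_{j-1}+M$, then (\ref{lip}) gives $X_{j-1}=\alpha_{j-1}$, and passing to $j-1$ does not change $j-\ell_j^-$. We may thus assume $\alpha_j<\alpha_{j-1}+M$, and then $j\in J^-$ by Lemma~\ref{transfer}. Hence
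\begin{equation}\label{touch}
\begin{array}{l}
X_j=\alpha_j\mbox{ for infinitely many }j\in J^-,\\
Y_j=\beta_j\mbox{ for infinitely many }j\in J^+.
\end{array}
\end{equation}

Conversely, choose blocks of alternating signs on disjoint intervals of levels, and let all other digits be cuts. Every step of the resulting height path has positive probability, so the path can be realized symbol by symbol. Every realization lies in $\cE(\alpha,\beta)$. At a cut $\pi_i$, the step from $(i-1,N)$ to $(i,1)$ has probability one and allows all $q^M$ symbols. This gives $2^{\aleph_0}$ realizations.
\end{proof}

\section{Hausdorff Measures and Dimensions}

We give a cylinder of length $n$ the diameter $q^{-Mn}$. The whole space then has dimension one, as in \cite{VC}. A {\it gauge} is a positive nondecreasing function $\varphi$ with $\varphi(r)\to0$ as $r\to0$. Let $\cH_n^\varphi(A)$ be the infimum of $\sum\varphi(\mu(U))$ over all covers of $A$ by cylinders $U$ of length at least $n$. The Hausdorff measure is $\cH^\varphi=\lim_n\cH_n^\varphi$.

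For a pair of envelopes and a gauge, put
$$P(n):=p_{\lfloor n/N\rfloor},\qquad\Gamma(n):=\inf_{m\ge n}P(m)\,q^{Mm}\varphi(q^{-Mm}).$$
If $\sum_j(q^{-\alpha_j}+q^{-\beta_j})<\infty$, then $P$ is bounded below by Lemma~\ref{surv}, and the factor $P(m)$ may be ignored. In general, for a cylinder $U$ of length $n$,
\begin{equation}\label{gam}
\Gamma(n)\le\Gamma(n+1)\le q^M\Gamma(n),\qquad\mu(U)\frac{\Gamma(n)}{P(n)}\le\varphi(\mu(U)).
\end{equation}
For $j_0\ge1$, let $W(j_0)$ be the set of full $a$ with $X_j\le\alpha_j$ and $Y_j\le\beta_j$ for all $j\ge j_0$.

\begin{lemma}\label{cyl}
Let $U$ be a cylinder of length $n\ge Nj_0$ with top $t$ that meets $W=W(j_0)$. Then, with constants independent of $j_0$,

$(i)$ $p_t\asymp P(n)$,

$(ii)$ $\mu(C[j_0,k]\mid U)\ll p_k/P(n)$ for all $k\ge j_0$,

$(iii)$ $\cH_n^\varphi(U\cap W)\ll\mu(U)\Gamma(n)/P(n)$.
\end{lemma}

\begin{proof}
$(i)$ Since $n+1\le N(t+1)$, we have $d:=t-\lfloor n/N\rfloor\ge0$. Let $d\ge1$ and $a\in U\cap W$. Then $X_t\ge Nt-n>M(d-1)$. Lemma~\ref{transfer} and (\ref{lip}) give $\beta_{t-u}\ge u$ and $\alpha_{t-u}\ge M(d-1-u)$ for $0\le u\le d$. Now apply Lemma~\ref{surv}.

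$(ii)$ For $k\le t$ this follows from $(i)$. For $k>t$, Fact A bounds the probability by $p(t+1,k)\asymp p_k/p_t$.

$(iii)$ It suffices to show, for each $m\ge n$, that the cylinders of length $m$ meeting $U\cap W$ fill a proportion $\ll P(m)/p_t$ of $U$. This is trivial if $m<N(t+1)$. Otherwise take such a cylinder, and let $i$ be the lowest level above $t$ that is not complete at time $m$. Then $Ni\le m+1$, and every full multisequence in the cylinder satisfies $C[t+1,i-1]$ and $Y_i>m-Ni-M$. These two events are independent of each other and, by Fact A, of $U$. By Lemmas~\ref{tail} and \ref{surv}, the proportion is
$$\ll\sum_{Ni\le m+1}\frac{p_i}{p_t}\,q^{Ni-m}\ll\frac{P(m)}{p_t}.$$
\end{proof}

\begin{theorem}\label{law} $($Zero--Infinity Law$)$

Let $\alpha,\beta$ be a pair of envelopes and $\varphi$ a gauge. Put
$$\tau_j^-:=q^{-\alpha_j}\,\Gamma(Nj-\alpha_j),\qquad\tau_j^+:=\min_{0\le t\le\beta_j}q^{-t}\,\Gamma(Nj+t).$$
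If one of the series $\sum_{j\in J^-}\tau_j^-$ and $\sum_{j\in J^+}\tau_j^+$ converges, then $\cH^\varphi(\cE(\alpha,\beta))=0$. If both diverge and the envelopes are regular, then $\cH^\varphi(\cE(\alpha,\beta))=\infty$.
\end{theorem}

\begin{proof}
For the first claim, fix $W=W(j_0)$. In a) and b) the constants may depend on $j_0$. We cover the part of $W$ that touches an envelope at a large $j\in J^\pm$ by cylinders of length at least $j$, at cost $\ll\tau_j^\pm$. By (\ref{touch}), summing over a tail of a convergent series then gives $\cH^\varphi(\cE(\alpha,\beta)\cap W)=0$. The claim follows by taking the union over $j_0$.

\medskip\noindent a) {\it The upper envelope.}
Let $j\in J^+$, $0\le t\le\beta_j$ and $n=Nj+t$. On a cylinder of length $n$ meeting $W\cap\{Y_j=\beta_j\}$, level $j$ is not complete at time $n$. Let $i\in[j_0,j]$ be minimal such that level $i$ is not complete. Then the independent events $C[j_0,i-1]$ and $Y_i>n-Ni-M$ hold. So these cylinders have total measure
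$$\ll\sum_{i\le j}p_iq^{Ni-n}\ll p_jq^{-t}\ll P(n)q^{-t},$$
where the last step uses $n\le Ne_j$ and Lemma~\ref{block}$(iii)$. By Lemma~\ref{cyl}$(iii)$ the cost is $\ll q^{-t}\Gamma(n)$. We choose the best $t$.

\medskip\noindent b) {\it The lower envelope.}
Let $j\in J^-$ and $n=Nj-\alpha_j$. Take a cylinder of length $n$ meeting $W\cap\{X_j=\alpha_j\}$. It determines the ancestors of $(j,1)$. For $1\le z\le M$, let $d_z$ be the number of proper ancestors with index $N-z$, and put $d=\sum_zd_z$. Then
$$\sum_zz\,d_z=\alpha_j,\qquad0\le d-\ell_j^-\le d-\frac{\alpha_j}M=\frac1M\sum_z(M-z)d_z.$$
The indices do not decrease towards the root, so the $d_z$ determine all the ancestors. The event that they take given values depends only on the digits $\pi_i$ with $j-d\le i\le j$. For each $z$, it forces $\pi_i(N-z)=N-z$ at $d_z-1$ or more specified places. By Fact B, its probability is
$$\ll q^{-\sum z(N-z)d_z}\le q^{-\alpha_j}\,q^{-\sum(M-z)d_z}.$$
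The levels below $j-d$ are complete at time $n$, so the independent event $C[j_0,j-d-1]$ holds as well. Its probability is
$$\ll p_{j-d}\le\kappa^{-(d-\ell_j^-)}p_{s_j}\ll\kappa^{-\sum(M-z)d_z/M}P(n).$$
We multiply and sum over $d_1,\dots,d_{M-1}$, which determine $d_M$. The sum is bounded because $q\kappa^{1/M}>1$ for $M\ge2$; for $M=1$ it has one term. Hence the cylinders have total measure $\ll q^{-\alpha_j}P(n)$, and Lemma~\ref{cyl}$(iii)$ gives the cost $\ll\tau_j^-$.

\medskip
From now on the envelopes are regular and both series diverge. By (\ref{gam}), $\Gamma(0)>0$. Given a cover of bounded cost by long cylinders, we shall find a point of $\cE(\alpha,\beta)$ outside it.

\medskip\noindent c) {\it We have $\Gamma(Nj)/p_j\to\infty$.}
This is clear if $\Gamma$ is unbounded. Otherwise $\sum q^{-\alpha_j}=\infty$, and we show $p_j\to0$. For large $j$ and $\ell=\ell_j^-$, let $A_j$ be the event that $\pi_{j-\ell-1}$ and $\pi_{j+1}$ are cuts and $\pi_i(1)=1$ for $j-\ell\le i\le j$. It implies $X_j>\alpha_j$, and $\mu(A_j)\asymp q^{-\alpha_j}$. Two of these events are incompatible or have at most one cut digit in common. So $\mu(A_j\cap A_{j'})\le\kappa^{-1}\mu(A_j)\mu(A_{j'})$ for $j\ne j'$. By the Borel--Cantelli lemma for pairwise quasi--independent events \cite{KS}, infinitely many $A_j$ occur with positive probability. This is a tail event of the digits, so it has probability one. Thus $p_j\to0$.

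\medskip\noindent d) {\it Good nodes.}
Suppose that $\cH^\varphi(\cE(\alpha,\beta))<H<\infty$. Take a large $j_0$, and a cover $\cU$ of $\cE(\alpha,\beta)$ by cylinders of length $>Nj_0$ with $\sum_{U\in\cU}\varphi(\mu(U))<H$.

For $k\ge j_0$, let $Z_k$ be the event that $\pi_{j_0}$ and $\pi_k$ are cuts and $C[j_0,k-1]$ holds. Then $\mu(Z_k)\asymp p_k/p_{j_0}$. We call the cylinders of length $Nk$ that make up $Z_k$ the {\it nodes} of level $k$. Every node meets $W(j_0)$, since it can be continued by cuts. A node is {\it covered} if it lies in a member of $\cU$. A node $u$ is {\it good} if the proportion of uncovered nodes among the nodes of level $k$ in $u$ does not tend to zero as $k\to\infty$. A good node is not covered.

By Lemma~\ref{cyl}$(ii)$ and (\ref{gam}), each $U\in\cU$ containing a node of level $k$ satisfies $\mu(U\cap Z_k)\ll p_k\varphi(\mu(U))/\Gamma(Nj_0)$. So the covered nodes fill a proportion $\ll Hp_{j_0}/\Gamma(Nj_0)$ of $Z_k$. By c), we may assume that $j_0$ was chosen to make this less than $1/2$. Then one of the finitely many nodes of level $j_0$ is good.

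\medskip\noindent e) {\it For either sign, every good node $u$ contains a good node on which a block of that sign occurs beyond the level of $u$.}

As in the proof of the Mass Transference Principle \cite{BV}, we spread mass over many scales according to the terms of the series. We omit the sign from the notation and suppose that the claim fails. There are $\delta>0$ and arbitrarily large $i$ such that the union $V$ of the uncovered nodes of level $i$ in $u$ has $\mu(V)\ge\delta p_i$. Fix such an $i$.

For $j\in J$ with $s_j>i$, and $k>e_j+1$, independence and Lemma~\ref{block} give
$$\mu(V\cap Z_k\cap B_j)\asymp\mu(V)\,p(i,s_j-1)\,b_j\,p(e_j+1,k-1)\asymp\mu(V)\,b_j\,\frac{p_k}{p_i}.$$
In the same way, imposing also $B_{j'}$ with $j'<j$ and $s_{j'}>i$ multiplies this measure by at most $C_0b_{j'}$, for a constant $C_0\ge1$.

Put $\varepsilon=\Gamma(0)/(2C_0)$. By divergence, there are a finite set $T\subset\{j\in J:s_j>i\}$ and weights $0<\omega_j\le\tau_j$ with $\sum_T\omega_j=\varepsilon$, where $\omega_j=\tau_j$ except possibly for $j=\max T$. Since $\tau_j\ge\Gamma(0)b_j$, the $b_j$ with $j\in T$, $j<\max T$ add up to at most $1/(2C_0)$. For large $k$, the disjoint sets
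$$F_j:=(V\cap Z_k\cap B_j)\setminus\bigcup_{j'\in T,\ j'<j}B_{j'}\qquad(j\in T)$$
therefore have $\mu(F_j)\gg\delta b_jp_k$. So the measure
$$\nu:=\sum_{j\in T}\frac{\omega_j}{b_jp_k}\,\mu|_{F_j}$$
has total mass $\gg\delta\varepsilon$.

Each $F_j$ is the part of $Z_k$ inside a finite family of nodes of level $e_j+1$, and this family does not depend on $k$. By our supposition none of these nodes is good. So for large $k$, at least half of the mass of $\nu$ lies on covered nodes of level $k$. By the choice of $V$, they are covered by cylinders $U\in\cU$ of length $n$ with $Ni<n\le Nk$. We show that for such $U$, uniformly in $i,T,k$,
\begin{equation}\label{frost}
\nu(U)\ll\mu(U)\,\Gamma(n)/P(n).
\end{equation}
Let $t$ be the top of $U$. Only those $j$ matter for which $U$ meets $F_j$.

{\it Case $n<Ns_j$.} Here $t<s_j$. We keep only the events $C[t+1,s_j-1]$ and $C[e_j+1,k-1]$ and the conditions of $B_j$ on the digits after $\pi_{s_j}$. By Fact A and Lemma~\ref{cyl}$(i)$,
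$$\mu(F_j\mid U)\ll p(t+1,s_j-1)\,b_j\,p(e_j+1,k-1)\ll b_jp_k/P(n).$$
These $j$ together contribute $\ll\varepsilon\mu(U)/P(n)$ to $\nu(U)$, and $\varepsilon\le\Gamma(n)$.

{\it Case $n\ge Ns_j$.} All these $j$ have the same $s_j$, so there are at most $M$ of them. Indeed, suppose that $s_{j'}<s_j$ for two of them. Then $U$ determines a cut at $s_j$ and all earlier digits. As $U$ meets $B_{j'}$, this block ends before level $s_j$ and holds on all of $U$. But then $U$ misses $F_j$.

For each of these $j$,
$$\mu(F_j\mid U)\ll\mu(B_j\mid U)\,p_k/P(n).$$
If $n\ge N(e_j+1)$, then $U\subset B_j$ and this is Lemma~\ref{cyl}$(ii)$. Otherwise Fact A, applied at the cut $\pi_{e_j+1}$, gives the bound $\mu(B_j\mid U)\,p(e_j+1,k-1)$, and $P(n)\le p_{s_j}\ll p_{e_j+1}$.

It remains to check that $(\tau_j/b_j)\,\mu(B_j\mid U)\ll\Gamma(n)$. For the sign $-$, we have $\tau_j/b_j=\Gamma(m)$ with $m=Nj-\alpha_j$. If $n\ge m$, this is at most $\Gamma(n)$. If $n<m$, it is at most $q^{M(m-n)}\Gamma(n)$, and Lemma~\ref{block}$(iv)$ cancels the first factor. For the sign $+$, put $y=\min\{n-Nj,\beta_j\}$. Then $\tau_j/b_j\le q^{\beta_j-y}\Gamma(n)$ and $\mu(B_j\mid U)\ll q^{y-\beta_j}$. This proves (\ref{frost}).

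By (\ref{gam}) and (\ref{frost}), we get $\delta\varepsilon\ll\sum\varphi(\mu(U))$, summed over the $U\in\cU$ of length $>Ni$. This is the tail of a convergent series, so a large $i$ gives a contradiction.

\medskip\noindent f) {\it An uncovered point.}
Starting from d) and applying e) with alternating signs, we obtain nested good nodes. Their common point has infinitely many cuts and is therefore full. It lies in $W(j_0)$ and touches both envelopes infinitely often, so it belongs to $\cE(\alpha,\beta)$. But it lies in no member of $\cU$, since none of the nodes is covered. This contradiction proves $\cH^\varphi(\cE(\alpha,\beta))=\infty$.
\end{proof}

We now return to the sets $\cA(I,S)$ and allow dependent series.

\begin{theorem}\label{dim} $($Hausdorff and Packing Dimension$)$

Let $(I,S)\in\Delta_0\cup\dots\cup\Delta_M$, and let $K\le M$ be maximal with $(I,S)\in\Delta_K$. Then $\cA(I,S)$ has Hausdorff dimension
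$$D=\frac1M\min\{(K+1)I,\ 2K-(K+1)S\}$$
and packing dimension $K/M$. If $I<S$, its $D$--dimensional Hausdorff measure is infinite.
\end{theorem}

\begin{proof}
We first prove the claims for the set of full multisequences in $\cA(I,S)$, where $(I,S)\in\Delta_M$. Define $\xi,\eta$ by (\ref{IS}), so that (\ref{tri}) holds, and put
$$\gamma:=\max\left\{\frac\xi{N-\xi},\frac\eta{N+\eta}\right\}=\max\{M-NI,\ NS-M\}.$$
Then $D=1-\gamma/M$.

\medskip\noindent a) {\it The upper bound.}
For $0<\xi'<\xi$, each of our multisequences has $X_j\ge\lceil\xi'j\rceil$ infinitely often. By Lemma~\ref{tail}, this event is covered by cylinders of length $(N-\xi')j+O(1)$ and total measure at most $2q^{-\xi'j}$. In the gauge $r^{1-\gamma'/M}$, their cost is summable over $j$ if $\gamma'<\xi'/(N-\xi')$. Likewise, for $0<\eta'<\eta$, the events $Y_j\ge\lceil\eta'j\rceil$ give cylinders of length $(N+\eta')j+O(1)$, with a summable cost if $\gamma'<\eta'/(N+\eta')$. Hence the dimension is at most $D$.

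\medskip\noindent b) {\it The cases $I=S$ and $I=0$.}
If $I=S$, then $\xi=\eta=0$. By Lemma~\ref{tail} and Borel--Cantelli, the set has measure one, as is known from \cite{NW}.

If $I=0$, then $S=1$ and $D=0$. Appending many zeros to any prefix makes $L_a(n)/n$ small, and one further nonzero symbol brings it close to $1$. The multisequences that are not full lie in countably many closed null sets. So our set is residual. It is therefore infinite and has packing dimension one.

\medskip\noindent c) {\it The lower bound for $0<I<S$.}
Now $0<\xi<M$, $\eta>0$ and $\gamma<M$. Constants may depend on $\xi$ and $\eta$. Take
$$\alpha_j=\lfloor\xi j\rfloor,\qquad\beta_j=\begin{cases}\lfloor\eta j\rfloor,&\eta<\infty,\\ j^2,&\eta=\infty.\end{cases}$$
These envelopes are regular by the remarks after (\ref{reg}). We have $\cE(\alpha,\beta)\subset\cA(I,S)$ and $P(n)\asymp1$.

The set $J^+$ is infinite. If $\eta=\infty$, then $\xi\ge1$ and every $j\ge1$ belongs to it. Otherwise $M$ divides $\beta_j$ infinitely often, namely whenever $\eta j/M$ has fractional part below $1/M$. For such $j$ and $t\le\ell_j^+\le\eta j/M$, we have $t/(j+t)\le\eta/(M+\eta)\le\xi$. Thus $\alpha_{j+t}\ge t$.

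The set $J^-$ is infinite too. Take a large $j$ such that $M$ divides $\alpha_j$. For $t\le\ell_j^-\le\xi j/M$, we have $t/(j-t)\le\xi/(M-\xi)\le\eta$, and thus $\beta_{j-t}\ge t$. As long as $\alpha_j=\alpha_{j-1}+M$, replace $j$ by $j-1$. This preserves the condition on $\beta$ and the value of $Mj-\alpha_j$, so it ends at a large element of $J^-$.

For $\varphi(r)=r^D$ we have $\Gamma(n)\asymp q^{\gamma n}$. By the choice of $\gamma$,
$$\gamma(Nj-\alpha_j)\ge\alpha_j\qquad\mbox{and}\qquad\gamma(Nj+t)\ge t\quad(0\le t\le\beta_j).$$
So $\tau_j^\pm\gg1$, and Theorem~\ref{law} gives infinite $D$--dimensional measure.

\medskip\noindent d) {\it The packing dimension for $0<I<S$.}
Keep the envelopes of c). Choose a nondecreasing $g$ with $1\le g(n)\le q^{\gamma n}$ and $g(n+1)\le q^Mg(n)$ that alternates between two phases. In the first, $g$ stays constant until $g(n)\le n$. In the second, it catches up with $q^{\gamma n}$, which is possible as $\gamma<M$. It then equals $q^{\gamma n}$ long enough to cover $[Nj-\alpha_j,Nj+\beta_j]$ for a new $j\in J^-$ and for a new $j\in J^+$.

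For a gauge with $\varphi(q^{-Mn})=q^{-Mn}g(n)$ we have $\Gamma\asymp g$, so both series diverge and $\cH^\varphi(\cE(\alpha,\beta))=\infty$. But every set of upper box dimension less than one is $\cH^\varphi$--null, since $g(n)\le n$ infinitely often. So $\cE(\alpha,\beta)$ is not a countable union of such sets, and its packing dimension is one.

\medskip\noindent e) {\it Dependent series.}
For any $a$, choose $k$ of the series which together with $1$ form a basis of the $\ff_q(x)$--span of $1,G_1,\dots,G_M$. There are countably many $a$ with $k=0$, and they have $I=S=0$. For $k\ge1$, the chosen series form a full $k$--fold multisequence $a'$. There is a constant $c$, depending only on the rational coefficients that express the other series, such that
$$L_{a'}(n)\le L_a(n)\le L_{a'}(n+c)+c,$$
and such that $n+c$ terms of $a'$ determine $n$ terms of $a$. So $a'$ has the same pair $(I,S)$, which lies in $\Delta_k$ by (\ref{tri}).

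There are only countably many choices of indices and coefficients. By a)--d) for $k$ series, the $a\in\cA(I,S)$ with a given $k$ thus form a set of Hausdorff dimension at most $\frac1M\min\{(k+1)I,2k-(k+1)S\}$ and packing dimension at most $k/M$. Both bounds are nondecreasing in $k$. Conversely, adding $M-K$ zero series to the full $K$--fold multisequences raises all distances to the power $M/K$. This gives the lower bounds and the infinite measure.
\end{proof}

\section*{Conclusion}

The linear complexity profile of a random multisequence is the height function of a forest with independent layers. From this we obtained the Hausdorff and packing dimension of every set $\cA(I,S)$. In particular, the Hausdorff dimension is positive exactly when $I>0$, also on the line $S=1$, where the lower bound of \cite{VC} vanishes.

For linearly independent series, Theorem~\ref{exist} gives a form of the inequalities between $I$ and $S$ that is necessary and sufficient and has no error term. Theorem~\ref{law} gives the size of the corresponding set in every gauge. Its divergence half assumes the regularity condition (\ref{reg}), which enters only through the lower bound in Lemma~\ref{block}$(ii)$. We make no claim about that half for irregular envelopes.

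\end{document}
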